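# Can Sequence Models Be Trained to High Precision? Newton's Rate Without Nondegeneracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Gated convolutions can express numerical algorithms exactly, yet their training error has been observed to fall only as a power of the training time. We ask whether this power law is intrinsic. It is for descent methods: on a two-layer convolutional task with a single critical point, every method that makes sufficient decrease and crosses no loss barrier obeys one. It is not for optimizers in general. We give a parameter-free, gradient-only algorithm that reaches precision $\varepsilon$ in $O(\log\log(1/\varepsilon))$ evaluations on every semialgebraic network loss, and on every real-analytic loss for which its iterates stay bounded. The minimizers may be arbitrarily degenerate or non-isolated, and in the semialgebraic case they may lie at infinity. The level reached is at least as low as that of any optimizer run alongside. A second algorithm gains one decimal digit per $44(n+2)$ evaluations in $n$ parameters, whatever the analytic loss, and a variant covers softmax Transformers with diverging weights. These bounds hold after a problem-dependent warm-up. They rest on one fact: weight decay $\lambda$ towards a generic point bounds the inverse Hessian at every critical point by $\lambda^{-2}$, however degenerate the loss.

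## 1. Introduction

Anonymous (2024) show that the gated convolution BaseConv (Arora et al., 2023) can implement gradient descent for least squares to machine precision, but that training does not find such weights. Even on element-wise multiplication, a thousand times more iterations buy only two or three digits. They identify the optimizer as the bottleneck and ask, in their Appendix E.2, whether better optimization can improve this scaling. Liu et al. (2025) give an empirical recipe for some shallow models.

The same question is basic in optimization theory. Near a minimum of an analytic loss, the Łojasiewicz inequality $\|\nabla f\|\ge\kappa(f-f^*)^{\beta}$ holds. Standard methods converge linearly when $\beta=1/2$, and otherwise have only power-law guarantees (Attouch & Bolte, 2009). Davis et al. (2024) broke this barrier for losses with fourth-order growth and a regularity condition on the solution set. Network losses need not satisfy either condition. We remove all such conditions.

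**Descent is the obstacle.** We exhibit a small BaseConv problem on which no choice of directions and step lengths escapes a power law, as long as each step descends in the usual sense (Theorem 3.1).

**Degeneracy is not.** We anneal a weight decay centred at a generic point and extrapolate along the resulting path. This attains the doubly exponential rate of Newton's method with no nondegeneracy assumption (Theorem 4.2). A fixed recurrence attains a linear rate that does not depend on the loss (Theorem 4.3). We know of no earlier gradient-oracle method with even a linear rate on all analytic functions.

**Learning algorithms from examples.** For a polynomial architecture with $n$ parameters and any target it can express, $n+1$ examples suffice. Once training passes a fixed loss threshold, the target is recovered to precision $\varepsilon$, on and off the training distribution, in $O(\log\log(1/\varepsilon))$ evaluations (Corollary 5.1).

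As in other local convergence theorems, the loss is fixed and $\varepsilon\to0$. We do not bound the warm-up, which can be very long. We use full-batch gradients, exact arithmetic and $n\times n$ linear solves, and we report no experiments.

## 2. Background

Appendix A lists the tools we use and discusses related work.

### 2.1. Sequence models and their losses

A BaseConv layer maps a sequence $u$ to
$$\big((uW_{gate}+b_{gate})\odot(h*(uW_{in}+b_{in})+b_{conv})\big)W_{out}+b_{out}.$$
Practical models also contain ReLU MLPs and LayerNorm, and Transformers contain softmax. To handle ReLU, we let the optimizer smooth it.

**Definition 2.1.** A *loss* is a function $f:\mathbb R^n\to[0,\infty)$ together with a family $(f_\lambda)_{0<\lambda<1}$ that is jointly $C^3$ in $(\theta,\lambda)$, satisfies $0\le\partial_\lambda f_\lambda\le1$, and tends to $f$ pointwise as $\lambda\to0$. The loss is

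- *smooth* if $f_\lambda=f$;
- *subanalytic* if the family is definable in $\mathbb R_{an}$ (for example, semialgebraic);
- *locally subanalytic* if this holds on $B\times(0,1)$ for every ball $B$;
- *exp-analytic of growth $p\ge0$* if the family is definable in $\mathbb R_{an,\exp}$, and its second and third $\theta$-derivatives are $O(\lambda^{-p})$ on $\|\theta\|\le1/\lambda$.

Nonnegative polynomials are smooth subanalytic losses. They include the population mean squared error (MSE) of BaseConv and of linear attention, for data with finite moments. Every nonnegative real-analytic function is a smooth, locally subanalytic loss.

**Proposition 2.2.** *Consider the MSE, on a finite training set, of a model built from sums, products, ReLU and LayerNorm with a positive stabilizer. It has an explicit smoothing that makes it a subanalytic loss. If softmax is also allowed, the loss is locally subanalytic and exp-analytic. It becomes subanalytic when the weights are confined to a ball by writing $\theta=2R\vartheta/(1+\|\vartheta\|^2)$.*

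### 2.2. Cost model

An *evaluation* returns $f_\lambda(\theta)$ and $\nabla f_\lambda(\theta)$ at one point. This is one forward and backward pass, and it is our only access to the loss.

A *Newton step with increment $\delta$* for a function $F$ is $\theta\mapsto\theta-\hat H^{-1}\nabla F(\theta)$. The $i$th column of $\hat H$ is $(\nabla F(\theta+\delta e_i)-\nabla F(\theta))/\delta$, so the step costs $n+1$ evaluations. If $\hat H$ is singular, the step does nothing.

## 3. Identifying descent as the bottleneck

Take two BaseConv layers of width one, with gates and projections fixed to $1$. The first filter is $(1,-y)$ and the second is $h\in\mathbb R^k$, with $k\ge3$. On $k+1$ standard Gaussian tokens, train $(y,h)$ so that the last output copies the last input. Writing filters as polynomials in $X$, the population MSE is the squared coefficient norm
$$f(y,h)=\|(1-yX)\,h(X)-1\|^2. \tag{1}$$

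Call $(\theta_t)$ a *$(\kappa,B)$-descent sequence*, for $0<\kappa\le1\le B$, if

- **(D1)** $f(\theta_{t+1})\le f(\theta_t)-\kappa\|\nabla f(\theta_t)\|^2$;
- **(D2)** $f\le Bf(\theta_t)$ on the segment from $\theta_t$ to $\theta_{t+1}$.

The first is the usual sufficient-decrease condition. The second says that a step does not jump across a high ridge. The steps may use any preconditioner, or full knowledge of $f$.

**Theorem 3.1.** *The only critical point of (1) is the exact solution, and its sublevel sets below $1$ are compact. For every $\kappa$ and $B$, there is a nonempty open set of starting points, accumulating at the solution, from which every $(\kappa,B)$-descent sequence satisfies*
$$f(\theta_t)=\Omega\big(t^{-4k/(k-2)}\big).$$

The solution lies at the end of a thin curved valley, and straight steps inside it must be short. The proof is in Appendix B.

## 4. Annealed weight decay reaches high precision

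### 4.1. A generic anchor removes degeneracy

Fix an *anchor* $a\in\mathbb R^n$, such as a random initialization, and put
$$F^a_\lambda(\theta)=f_\lambda(\theta)+\lambda+\tfrac\lambda2\|\theta-a\|^2 .$$

**Lemma 4.1.** *Let $f$ be subanalytic or exp-analytic. There are a finite set of levels $\mathcal C\subset[\inf f,\infty)$ and a null set $Z\subset\mathbb R^n$ with the following property. Each $a\notin Z$ has a ball $U$ centred at $a$, a number $\lambda_*>0$, and finitely many definable $C^1$ branches $x_b:U\times(0,\lambda_*)\to\mathbb R^n$ such that:*

1. *The critical points of $F^{a'}_\lambda$ are exactly the points $x_b(a',\lambda)$, and $\|x_b-a'\|=O(\lambda^{-1/2})$.*
2. *The value $v_b=F_\lambda^{a'}(x_b)$ satisfies $1\le\partial_\lambda v_b-\frac12\|x_b-a'\|^2\le2$. As $\lambda\to0$, it tends to a level $c_b\in\mathcal C$ independent of $a'$.*
3. *$\|\partial_{a'}x_b\|\le\lambda^{-1}$ and $\|\nabla^2F^{a'}_\lambda(x_b)^{-1}\|\le\lambda^{-2}$.*

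The exponents in part 3 depend on neither the loss nor the dimension. The reason is that $\lambda$ times the inverse Hessian is the derivative of the branch with respect to the anchor. A definable map cannot oscillate, so this derivative is large only at exceptional anchors.

### 4.2. The annealing loop

Both algorithms use a decreasing schedule $\lambda_j$ and tolerances $\tau_j$. Write $F_j=F^a_{\lambda_j}$.

They also accept *hints* $\xi_j$, which may be any sequence whose norm grows at most polynomially in $j$. One may take $\xi_j=a$, or the iterates of another optimizer.

Stage 1 runs gradient descent with backtracking on $F_1$, from $a$, until the gradient norm is at most $\tau_1$. The result is the *checkpoint* $\theta_1$. Stage $j\ge2$ generates proposals and sets $\theta_j$ to the first proposal $\vartheta$ for which

- **(T1)** $\|\nabla F_j(\vartheta)\|\le\tau_j$;
- **(T2)** $F_j(\vartheta)\le F_{j-1}(\theta_{j-1})$;
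- **(T3)** $F_{j-1}(\theta_{j-1})\le F_j(\xi_j)+1/j$.

If there is none, the stage *fails*. It then obtains $\theta_j$ by backtracking gradient descent on $F_j$, started at the better of $\theta_{j-1}$ and $\xi_j$ and stopped when (T1) holds. This terminates because $F_j$ is coercive. Stage 1 counts as failed. To run *without hints*, omit (T3) and always start from $\theta_{j-1}$.

### 4.3. Squaring the weight decay

**Algorithm 1.** Let $\lambda_j=2^{-2^j}$. Let $q=q_j$ be $3$ plus the number of failed stages before $j$, and let $\tau_j=\lambda_j^{q}$. In stage $j$, write $\lambda=\lambda_{j-1}$. To *polish* a point is to apply $q$ Newton steps with increment $\delta=\lambda^{2q^2}$.

1. For $i=0,\dots,q$, set $\mu_i=\lambda-i\lambda^q/q$. Polish $\theta_{j-1}$ for $F^a_{\mu_i}$ to obtain $w_i$.
2. For $m=1,\dots,q$, let $P_m$ be the polynomial of degree at most $q$ with $P_m(\mu_i^{1/m})=\mu_iw_i$. Polish $z_m=\lambda^{-2}P_m(\lambda^{2/m})$ for $F_j$, and propose the result.

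**Theorem 4.2 (Newton's rate).** *Let $f$ be subanalytic. For almost every anchor and every sequence of hints, Algorithm 1 fails only finitely often. There are a level $c\in\mathcal C$ and constants $C,\alpha>0$ such that*
$$|f(\theta_j)-c|\le C\,2^{-\alpha2^j},\qquad c\le\liminf_jf(\xi_j).$$
*Thus a loss of at most $c+\varepsilon$ is reached in $O(\log\log(1/\varepsilon))$ evaluations.*

*If $f$ is only locally subanalytic and the checkpoints are bounded, the same conclusions hold for some real $c$. If $f$ is smooth and the checkpoints are bounded, $c$ is a critical value of $f$.*

So whatever loss another optimizer approaches, however slowly, Algorithm 1 reaches at a doubly exponential rate. Since $\mathcal C$ is finite, a subanalytic loss also has a threshold $\varepsilon_0>0$ such that
$$\liminf_j f(\xi_j)<\inf f+\varepsilon_0\quad\Longrightarrow\quad c=\inf f. \tag{2}$$
On the loss (1), with $\xi_j=a$, we get $c=0$ from almost every anchor with $f(a)<1$.

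One cannot expect a faster type of rate in general. Even at a simple root, iterations that use boundedly many derivatives have bounded order of convergence (Brent et al., 1973).

### 4.4. A fixed recurrence with a universal rate

The cost per stage of Algorithm 1 depends on the loss, and its analysis needs fractional power series. Such series need not exist when softmax weights diverge. The next algorithm addresses both points.

**Algorithm 2.** The inputs are a clock $s_j$, equal to $j$ or $\sqrt j$, and numbers $p\ge0$ and $\lambda_0\in(0,1)$. With $s=s_j$, set
$$\lambda_j=\lambda_0\,0.9^{\,s/(1+p)},\qquad\tau_j=7^{-s},\qquad\delta=8^{-s},\qquad k=\lceil s/2\rceil .$$
If none of the last $k$ stages failed, propose the result of two Newton steps for $F_j$ from
$$z_j=\sum_{i=1}^k(-1)^{i-1}\binom ki\theta_{j-i}. \tag{3}$$
Otherwise make a *cautious* proposal: start at $\theta_{j-1}$, lower the weight decay from $\lambda_{j-1}$ to $\lambda_j$ in $\lceil3^s\rceil$ equal decrements, and take two Newton steps after each.

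Equation (3) is momentum of growing order. For $k=2$ it reads $\theta_{j-1}+(\theta_{j-1}-\theta_{j-2})$.

**Theorem 4.3 (Universal rates).** *For almost every anchor, Algorithm 2 fails only finitely often in each of the following cases.*

**(a)** *The loss is smooth and locally subanalytic, for example real-analytic; $s_j=j$ and $p=0$; and the checkpoints are bounded. Then $|f(\theta_j)-c|=O(0.9^j)$ for a critical value $c\le\liminf_jf(\xi_j)$. Precision $\varepsilon$ takes at most*
$$C_0+44(n+2)\log_{10}(1/\varepsilon)$$
*evaluations, where $C_0$ does not depend on $\varepsilon$.*

**(b)** *The loss is exp-analytic of growth $p$; $s_j=\sqrt j$; and there are no hints. Then $f(\theta_j)\to c\in\mathcal C$, with $c\le f(a)+2\lambda_0$. After*
$$C_0+O\big(n(1+p)^2\log^2(1/\varepsilon)\big)$$
*evaluations, where the implied constant is absolute, every checkpoint has loss at most $c+\varepsilon$ or norm at least $1/\varepsilon$.*

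Part (b) applies to softmax Transformers with unconstrained weights. If the excess loss along the run decays like some power of the weight norm, precision $\varepsilon$ costs $O(\log^2(1/\varepsilon))$ evaluations. The proofs for this section are in Appendix C.

## 5. Towards learning numerical algorithms from examples

Let $T_\theta(u)$ be polynomial in its $n$ parameters and in its input, as BaseConv and linear attention are. Let the target $g$ be a model $T_{\theta^*}$ or a limit of models. By Arora et al. (2023), $g$ can be any arithmetic circuit if the BaseConv is large enough.

**Corollary 5.1.** *Draw $n+1$ independent inputs from any distribution with a density, label them by $g$, and let $f$ be the training MSE. Almost surely there is an $\varepsilon_0>0$ with the following property. For almost every anchor, if $\liminf_jf(\xi_j)<\varepsilon_0$, then in $O(\log\log(1/\varepsilon))$ evaluations Algorithm 1 finds $\theta$ such that every coefficient of the polynomial $T_\theta-g$ is at most $\varepsilon$ in absolute value.*

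The error is then $O(\varepsilon)$ on every bounded set of inputs, whatever the training distribution.

For example, let $g$ be the least squares gradient, as in Section 5.1.2 of Anonymous (2024). On a compact set of full-rank problems, a short exact gradient step is a uniform contraction. Iterating the learned step therefore ends within $O(\varepsilon)$ of the solution.

## 6. Conclusion

Degenerate minima can force a power law on every descent method, but they do not force one on training. Weight decay towards a generic anchor, combined with extrapolation, restores Newton's rate on subanalytic losses. It remains open to bound the warm-up for specific architectures, and to obtain such rates with minibatches or at fixed working precision.

## A. Extended background

### A.1. Tools from tame geometry

The structure $\mathbb R_{an}$ is generated by semialgebraic sets and analytic functions restricted to compact boxes. The structure $\mathbb R_{an,\exp}$ adds the unrestricted exponential. Both are o-minimal. We use the following facts; see van den Dries & Miller (1996) for the first three.

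- **Cell decomposition.** Given finitely many definable sets, there is a finite cylindrical decomposition into connected $C^1$ cells such that each set is a union of cells.
- **Monotonicity.** A definable function of $\lambda$ is $C^1$ and monotone near $0^+$. A definable inequality in $\lambda$ holds for all small $\lambda$ or fails for all small $\lambda$.
- **Puiseux expansion.** Near $0^+$, a function definable in $\mathbb R_{an}$ is a convergent series $\sum_{l\ge l_0}c_l\lambda^{l/m}$, with integers $l_0$ and $m\ge1$.
- **Continuation** (Wilkie, 2016). Let $g(r)$ be definable in $\mathbb R_{an,\exp}$, with at most polynomial growth as $r\to+\infty$. Then $g=g_0+g_1$ for large $r$, where $g_0$ has a definable holomorphic continuation to a right half-plane and $g_1(r)=O(r^{-N})$ for every $N$.

*Proof of Proposition 2.2.* Replace $\mathrm{ReLU}(z)$ by $(z+\sqrt{z^2+\sigma^2})/2$, and call the resulting MSE $\ell(\theta,\sigma)$. For $0<\sigma\le1$, every primitive and its first derivatives are polynomially bounded. The chain rule gives an explicit bound $|\partial_\sigma\ell|\le Q(\theta)=C(1+\|\theta\|^2)^d$, with $C\ge1$. Put
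$$f_\lambda(\theta)=\ell\big(\theta,\lambda/(2Q(\theta))\big)+\lambda/2 .$$
Then $0\le\partial_\lambda f_\lambda\le1$, and the derivatives up to order three are bounded by a polynomial in $\|\theta\|$ and $1/\lambda$.

Without softmax, this family is semialgebraic. With softmax, it is definable in $\mathbb R_{an,\exp}$. For bounded $\theta$ all logits are bounded, so only a restricted exponential is needed. ∎

### A.2. Related work

**Rates at degenerate minima.** Josz & Ouyang (2026) and Elhishi et al. (2026) compute Łojasiewicz exponents of factorization losses. Masiha et al. (2026) prove first-order lower bounds for classes defined by such inequalities; we use the analytic structure of a fixed loss. Davis & Jiang (2022) obtain a nearly linear rate for nonsmooth problems under quadratic growth and an active-manifold condition. Chzhen & Schechtman (2026) study rates of subgradient descent on semialgebraic functions. Kranz et al. (2025) show that fitting polynomial targets can drive weights to infinity.

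**Path following.** Our path is the probability-one homotopy of Chow et al. (1978). Extrapolation along a penalty path goes back to Fiacco & McCormick (1968). Interpolation in a fractional power of the parameter is the power series endgame of Morgan et al. (1992), which is the closest earlier idea. It also appears in interior-point methods (Stoer et al., 1998). That generic perturbations make critical points nondegenerate is well known (Drusvyatskiy et al., 2016).

Our contributions are the universal quantitative bound of Lemma 4.1, the analysis of the predictor (3), which needs no exponent, and the resulting rate theorems. These hold from almost every start, and cover ReLU networks and diverging weights.

**Algebraic methods.** For explicitly given polynomials, Renegar (1992) obtains a $\log\log(1/\varepsilon)$ dependence, with a factor exponential in $n$. Deflation restores quadratic convergence at isolated singular roots by adjoining higher derivatives (Leykin et al., 2006). Neither is a gradient-oracle method for general analytic losses.

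## B. Descent methods obey a power law

*Proof of Theorem 3.1.* Let $M_yh=(1-yX)h$ and $r=M_yh-1$. The map $M_y$ is injective, and its range is the hyperplane orthogonal to $(y^k,y^{k-1},\dots,1)$. Hence
$$\phi(y):=\min_hf(y,h)=\frac{y^{2k}}{1+y^2+\dots+y^{2k}} .$$
This increases to $1$ with $|y|$ and has nonzero derivative for $y\ne0$. At a critical point of $f$, the filter $h$ is the minimizer and $\phi'(y)=0$. The first sentence of the theorem follows.

Suppose $|y|\le1/2$ and $f\le1/4$. The singular values of $M_y$ lie in $[1/2,3/2]$, so
$$\|\nabla f\|^2\ge\|2M_y^Tr\|^2\ge f-\phi(y). \tag{4}$$

*Steps are short.* Along a step $(\Delta y,\Delta h)$, the residual is
$$r(\sigma)=r+\sigma\,(M_y\Delta h-\Delta y\,Xh)-\sigma^2\,\Delta y\,X\Delta h .$$
By (D2), its norm is at most $B\sqrt f$ for $0\le\sigma\le1$. Evaluating at $0,\frac12,1$ bounds the coefficients of $\sigma$ and $\sigma^2$ by $8B\sqrt f$. Since $\|h\|\ge|h_0|\ge1/2$, we get
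$$|\Delta y|\,\|\Delta h\|\le8B\sqrt f,\qquad\tfrac12|\Delta y|\le8B\sqrt f+\tfrac32\|\Delta h\| .$$
Multiplying the second inequality by $2|\Delta y|$ gives $|\Delta y|^2\le16B\sqrt f\,|\Delta y|+24B\sqrt f$. Thus $|\Delta y|\le Af^{1/4}$, with $A=21B$.

*A potential.* Put $w_t=f(\theta_t)^{1/4}$, $z_t=y_t-(8A/\kappa)w_t$, $\nu=k/2-1$ and $A'=2^{1+k/2}A$. Choose $y_*\in(0,1/2]$ with
$$(16A/\kappa)\,y_*^\nu\le\tfrac12,\qquad A'y_*^\nu\le\tfrac12 .$$
Start in the open set where $z_0>0$ and $f<\phi(y_*)$. Because $k\ge3$, it contains $(y,\arg\min_hf)$ for all small $y>0$. The loss never increases, so $|y_t|<y_*$ and $f(\theta_t)\le1/4$ for all $t$.

Assume inductively that $z_t>0$. There are two cases.

- If $f(\theta_t)\ge2y_t^{2k}$, then (4) and (D1) give $w_{t+1}\le(1-\kappa/8)w_t$. With $|\Delta y|\le Aw_t$, this yields $z_{t+1}\ge z_t$.
- Otherwise $w_t\le2y_t^{k/2}$, so $y_t\le2z_t$. Then $z_{t+1}\ge z_t-Aw_t\ge z_t(1-A'z_t^\nu)$.

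In both cases $z_{t+1}>0$ and $z_{t+1}^{-\nu}\le z_t^{-\nu}+O(1)$. Therefore $z_t=\Omega(t^{-1/\nu})$, and
$$f(\theta_t)\ge\phi(y_t)\ge\tfrac34z_t^{2k}=\Omega\big(t^{-4k/(k-2)}\big).\qquad∎$$

## C. Missing details from Section 4

### C.1. Proof of Lemma 4.1

The set of critical triples is
$$\Sigma=\{(a,\lambda,\theta):0<\lambda<1,\ a=\theta+\nabla f_\lambda(\theta)/\lambda\}.$$
It is a definable graph over $(\theta,\lambda)$, so it has dimension $n+1$. Take a $C^1$ cell decomposition compatible with $\Sigma$ and with $\{\lambda>0\}$.

Above each open cell $V$ of the anchor space, there is a lowest band $V^+=\{a\in V,\ 0<\lambda<\zeta(a)\}$, with $\zeta$ continuous and positive. This band has dimension $n+1$. So each cell of $\Sigma$ above it is the graph of a $C^1$ map $x_b:V^+\to\mathbb R^n$. There are finitely many such maps in total.

*Parts 1 and 2.* Since $x_b$ is a critical point,
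$$\partial_\lambda v_b=\partial_\lambda f_\lambda(x_b)+1+\tfrac12\|x_b-a\|^2,\qquad\nabla_av_b=-\lambda(x_b-a).$$
Thus $v_b\ge\inf f$ decreases to a limit as $\lambda\downarrow0$. It is bounded for small $\lambda$, locally uniformly in $a$.

From $v_b\ge\frac\lambda2\|x_b-a\|^2$ we obtain $\|x_b-a\|=O(\lambda^{-1/2})$, and then $\nabla_av_b=O(\lambda^{1/2})$. So the limit of $v_b$ is locally constant on the connected set $V$, and hence constant. Let $\mathcal C$ be the set of these finitely many limits.

*Part 3.* Take a second decomposition, of $(a,\lambda)$-space, compatible with all the bands $V^+$ and with all the sets
$$\{(a,\lambda)\in V^+:\ \pm\,\partial(x_b)_i/\partial a_l>1/(n\lambda)\}.$$
Let $Z$ be the complement of its open anchor cells. For $a\notin Z$, choose $U$ and $\lambda_*$ so that $\overline U\times(0,\lambda_*]$ lies in one cell. On that set, each displayed inequality holds everywhere or nowhere.

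If one held everywhere, then $(x_b)_i$ would vary by $\Omega(1/\lambda)$ along a fixed segment in $U$. This contradicts part 1 as $\lambda\to0$. Hence every entry of $\partial_ax_b$ is at most $1/(n\lambda)$ in absolute value, and $\|\partial_ax_b\|\le1/\lambda$.

Finally, differentiating $\nabla f_\lambda(x_b)+\lambda(x_b-a)=0$ in $a$ gives $\nabla^2F_\lambda^a(x_b)\,\partial_ax_b=\lambda I$. The Hessian is therefore invertible, with inverse $\partial_ax_b/\lambda$. ∎

From now on, fix $a\notin Z$ and write $x_b(\lambda)$ and $v_b(\lambda)$. Constants may depend on $f$ and $a$. For small $\lambda$,
$$\|x_b'(\lambda)\|\le\lambda^{-2}. \tag{5}$$
Otherwise, by monotonicity, some coordinate of $x_b'$ would have constant sign and size $\Omega(\lambda^{-2})$ near $0$. Integrating would contradict part 1.

### C.2. Every run approaches a level

The next lemma holds however often the loop fails.

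**Lemma C.1.** *Let $f$ be subanalytic or exp-analytic, and run either algorithm.*

1. *For large $j$ there is a branch $b_j$ with*
$$\|\theta_j-x_{b_j}(\lambda_j)\|\le\tau_j/\lambda_j^2,\qquad|F_j(\theta_j)-v_{b_j}(\lambda_j)|\le\lambda_j^2 .$$
2. *$F_j(\theta_j)$ decreases to some $c\in\mathcal C$. Also $f(\theta_j)\to c$, and $c_{b_j}=c$ for large $j$.*
3. *If $f$ is subanalytic, then $F_j(\theta_j)-c$ and $|f(\theta_j)-c|$ are $O(\lambda_j^\alpha)$ for some $\alpha>0$. One can take $\alpha=1$ if the checkpoints are bounded. Moreover, (T3) fails only finitely often, and $c\le\liminf f(\xi_j)$.*

*Proof.* (1) Write $\lambda=\lambda_j$. Every checkpoint satisfies (T1), and $\tau_j\le\lambda^3$ for large $j$. The point $\theta_j$ is an exact critical point for the shifted anchor
$$a'=a+\nabla F_j(\theta_j)/\lambda,\qquad\|a'-a\|\le\tau_j/\lambda\le\lambda^2 .$$
So $\theta_j=x_b(a',\lambda)$ for some $b$, and Lemma 4.1(3) gives the first bound. Moving the anchor from $a'$ to $a$ changes both $F_\lambda(\theta_j)$ and $v_b$ by $O(\lambda^{1/2}\|a'-a\|)=O(\lambda^{5/2})$. This gives the second.

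(2) The values $F_j(\theta_j)$ never increase, by (T2) and because $F_j\le F_{j-1}$. By part 1, they differ from $c_{b_j}$ by $o(1)$. Since $\mathcal C$ is finite, $c_{b_j}$ is eventually constant. Further,
$$0\le F_j(\theta_j)-f(\theta_j)\le2\lambda+\tfrac\lambda2\|\theta_j-a\|^2=O\big(\lambda v_{b_j}'(\lambda)\big). \tag{6}$$
The definable function $\lambda v_b'(\lambda)\ge0$ has a limit in $[0,\infty]$. That limit is $0$, because $v_b$ is bounded below.

(3) By Puiseux expansion, $v_b-c_b$ and $\lambda v_b'$ are both $O(\lambda^\alpha)$ for some $\alpha\in(0,1]$. Part 1 and (6) give the rates. If the checkpoints are bounded, then every branch that occurs infinitely often is bounded. Its $v_b'$ is then bounded, so $\alpha=1$.

A failure of (T3) lowers the objective by more than $1/j$. This is impossible once $F_{j-1}(\theta_{j-1})-c<1/j$. Finally, every stage $j\ge2$ has $F_j(\theta_j)\le F_j(\xi_j)+1/j=f(\xi_j)+o(1)$. ∎

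**Localization.** Suppose $f$ is only locally subanalytic, and $\|\theta_j\|\le R$ for an integer $R$. Multiply $f_\lambda$ by a compactly supported semialgebraic $C^3$ cutoff, with values in $[0,1]$, that equals $1$ on the ball of radius $R+3$. The result is a subanalytic loss. Exclude the union, over all $R$, of the exceptional sets of these losses; this is still a null set.

The proof of Lemma C.1 uses branches only at the checkpoints, so it applies with the branches of the cut-off loss. Each branch that occurs infinitely often converges to a point of norm at most $R$. The successful proposals constructed below evaluate the loss only within distance $1$ of such a branch, where the two losses agree for small $\lambda$. So those arguments apply as well.

If $f$ is smooth and the checkpoints are bounded, then $\nabla f(\theta_j)=O(\lambda_j)$. Every accumulation point is therefore a critical point with value $c$.

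### C.3. The Newton step

**Lemma C.2.** *Let $\nabla F(x)=0$, $H=\nabla^2F(x)$ and $\|H^{-1}\|\le\beta$. Suppose $\nabla^2F$ is $\Lambda$-Lipschitz on the unit ball about $x$, with $\beta,\Lambda\ge1$. Let $\Gamma\ge12\sqrt n\,\beta\Lambda$. If $e_0=\|\theta-x\|$ and $\delta$ are at most $1/\Gamma$, then the error after $r$ Newton steps with increment $\delta$ is at most*
$$\max\{\Gamma^{-1}(\Gamma e_0)^{2^r},\ \delta\}.$$
*This remains true if each gradient has an error of norm at most $\delta^2$.*

*Proof.* Let $e=\max\{e_0,\delta\}$. Each column of $\hat H-H$ has norm at most $\Lambda(e_0+\delta/2)+2\delta\le4\Lambda e$. Hence $\|\hat H-H\|\le4\sqrt n\,\Lambda e\le1/(3\beta)$, and $\|\hat H^{-1}\|\le2\beta$.

The computed gradient differs from $H(\theta-x)$ by at most $\Lambda e^2/2+\delta^2$. So the error after one step is at most
$$2\beta\big(4\sqrt n\,\Lambda+\Lambda/2+1\big)e^2\le\Gamma e^2\le\max\{\Gamma e_0^2,\delta\}.$$
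Induction on $r$ completes the proof. ∎

In both algorithms, $\log(1/\delta)=O(\log(1/\lambda_j))$ once failures stop. The Newton steps therefore need gradients with only $O(\log(1/\lambda_j))$ correct digits.

Below, $\Lambda(\mu)\ge1$ bounds both the Hessian of $F^a_\mu$ and its Lipschitz constant on the unit balls about the points $x_b(\mu)$. By Lemma 4.1, we can take $\beta=\mu^{-2}$.

### C.4. Proof of Theorem 4.2

The function $\Lambda$ can be chosen definable in $\mathbb R_{an}$. So there is an integer $K\ge1$ with $12\sqrt n\,\mu^{-2}\Lambda(\mu)\le\mu^{-K}$ for small $\mu$.

Let $m$ be a common Puiseux denominator for all the branches. Since $x_b=O(\lambda^{-1/2})$, each function $X_b(t)=t^mx_b(t^m)$ is holomorphic and bounded on a disc $|t|\le\rho$. Put $q_*=2m(2K+4)$.

**Claim.** *If $j$ is large and $q=q_j\ge q_*$, then the proposal for this $m$ passes (T1) and (T2).*

The threshold on $j$ will not depend on $q$. Write $\lambda=\lambda_{j-1}$, and drop the index of the branch $b_{j-1}$. For large $j$ we have $m\le q\le j+2\le1/\lambda$.

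Apply Lemma C.2 with $\Gamma=\lambda^{-2K}$. Since $q\ge12$, we have $2^q\ge2q^2$, and so:

$(*)$ For $\mu\in[\lambda^2,\lambda]$, polishing takes any point within $\lambda^{2K+1}$ of $x(\mu)$ to within $\delta$ of $x(\mu)$.

*The samples.* Since $q_{j-1}\ge q-1$, Lemma C.1 gives $\|\theta_{j-1}-x(\lambda)\|\le\lambda^{q-3}$. Since $\mu_i\ge\lambda/2$, (5) gives $\|x(\mu_i)-x(\lambda)\|\le4\lambda^{q-2}$. The sum of these bounds is at most $\lambda^{q-4}\le\lambda^{2K+1}$. By $(*)$, $\|w_i-x(\mu_i)\|\le\delta$.

*The prediction.* Put $t=\lambda^{1/m}$ and $t_i=\mu_i^{1/m}$. The nodes $t_i$ and the evaluation point $t^2$ all lie in $(0,t]$. For exact data $X(t_i)$, the interpolation remainder and Cauchy's estimate bound the error at $t^2$ by
$$C(2t/\rho)^{q+1}\le C\lambda^{q/(2m)}.$$
This holds as soon as $2t/\rho\le t^{1/2}$, and $C$ does not depend on $q$.

Distinct nodes are at least $t\lambda^{q-1}/(mq)\ge t\lambda^{q+1}$ apart. Each Lagrange basis polynomial is therefore at most $\lambda^{-q(q+1)}$ in absolute value at $t^2$. The errors in the data contribute at most
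$$(q+1)\,\lambda\delta\,\lambda^{-q(q+1)}\le2\lambda^{q^2-q}.$$
Since $X(t^2)=\lambda^2x(\lambda^2)$,
$$\|z_m-x(\lambda^2)\|\le\lambda^{-2}\big(C\lambda^{q/(2m)}+2\lambda^{q^2-q}\big)\le(C+2)\lambda^{2K+2}\le\lambda^{2K+1}.$$
By $(*)$, the proposal $\vartheta$ lies within $\delta$ of $x(\lambda^2)$.

*The tests.* We have $\|\nabla F_j(\vartheta)\|\le\lambda^{-2K}\delta\le\lambda^{2q}=\tau_j$, which is (T1). Using $v'\ge1$ and Lemma C.1,
$$F_j(\vartheta)\le v(\lambda^2)+\lambda^2\le v(\lambda)-\lambda+2\lambda^2\le F_{j-1}(\theta_{j-1})-\lambda+3\lambda^2 .$$
This gives (T2) and proves the claim.

If infinitely many stages failed, then $q_j\to\infty$. By the claim and Lemma C.1(3), every large stage would then succeed, a contradiction. So $q_j$ is eventually a constant $q$, and every late stage costs $O(nq^2)$ evaluations. Lemma C.1(3) gives the rate, and $\log_2\log(1/\varepsilon)+O(1)$ stages suffice. Localization gives the remaining statements. ∎

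### C.5. Proof of Theorem 4.3

Write $s=s_j$. In case (a), we localize, and $\Lambda=O(1)$. In case (b), $\Lambda(\mu)=O(\mu^{-p})$. So in both cases, for $\mu\in[\lambda_j,\lambda_{j-1}]$, we can take
$$\Lambda=O(0.9^{-s}),\qquad\Gamma=O(0.81^{-s}).$$
Since $0.81^{-3}/16<1/8$, Lemma C.2 gives, for large $j$:

$(**)$ Two Newton steps reduce an error of $O(2^{-s})$ to at most $8^{-s}$.

Say that $\theta_j$ *follows* the branch $b$ if $\|\theta_j-x_b(\lambda_j)\|\le5^{-s_j}$. Suppose a stage $J$ fails, with $J$ large. By Lemma C.1 and $7\cdot0.81>5$, the checkpoint $\theta_J$ follows $b=b_J$. We show by induction that every stage $j>J$ succeeds and follows $b$. This implies that only finitely many stages fail.

**Cautious stages.** By (5), each decrement moves $x_b$ by $O(\lambda_j^{-1}3^{-s})=O(2^{-s})$. Applying $(**)$ after each one, the proposal ends within $8^{-s}$ of $x_b(\lambda_j)$.

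**Extrapolating stages.** Here $j-k>J$, so every checkpoint in (3) follows $b$. Their errors contribute at most $\sum_i\binom ki5^{-s_{j-i}}$.

- In case (a), this is at most $5^{-j}6^k=O((\sqrt6/5)^j)$.
- In case (b), we have $s_{j-i}\ge s-1$, so it is $O((\sqrt2/5)^s)$.

Both bounds are $O(2^{-s})$. It remains to bound the exact difference
$$D_j=\sum_{i=0}^k(-1)^i\binom ki\,x_b(\lambda_{j-i}).$$

*Case (a).* The branch is bounded, so its Puiseux series has no negative powers. Fix $j_0$ such that the series converges absolutely at $\lambda_{j_0}$. Then, for $i\ge j_0$,
$$x_b(\lambda_i)=\sum_{l\ge0}d_l\,\gamma_l^{\,i-j_0},\qquad\gamma_l=0.9^{l/m}\in(0,1],\qquad\sum_l\|d_l\|<\infty .$$
Since $k\ge j-k$, for large $j$ we obtain
$$\|D_j\|\le\sum_l\|d_l\|\,\gamma_l^{\,j-k-j_0}(1-\gamma_l)^k\le4^{-(j-k-j_0)}\sum_l\|d_l\|=O(2^{-j}).$$
The only inequality used is $\gamma(1-\gamma)\le1/4$. This is why the rate does not depend on the exponents of the series.

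*Case (b).* Apply Wilkie's theorem to a coordinate $g(r)$ of $x_b(1/r)$, which is $O(r^{1/2})$. The part $g_1$ contributes $2^kO(\lambda_j^N)$ for every $N$, and this is $O(2^{-s})$.

Suppose $g_0\not\equiv0$. Its zero set is discrete and definable, hence finite, so we may assume it has no zeros in its half-plane. Partition the half-plane into finitely many connected cells, on each of which $g_0$ stays in one closed quadrant. A continuous branch of $\arg g_0$ varies by at most $\pi/2$ on each cell, so it is bounded. The gradient estimate for bounded harmonic functions gives $|g_0'/g_0|=O(1/r)$ on the disc $|z-r|\le r/2$, for large real $r$. Hence $|g_0|=O(r^{1/2})$ on that disc.

Put $\omega=\log(1/0.9)/(1+p)$ and $G(z)=g_0(e^{\omega\sqrt z}/\lambda_0)$, so that $G(i)=g_0(1/\lambda_i)$. Let $y\in[j-k,j]$ and $|z-y|\le\sqrt j/(4\omega)$. For large $j$,
$$\omega|\sqrt z-\sqrt y|\le\sqrt2/4<\log(3/2),$$
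and therefore $|G(z)|=O(e^{\omega s/2})$. A $k$th difference is bounded by the supremum of the $k$th derivative. By Cauchy's estimate, the contribution of $g_0$ to $D_j$ is thus
$$O\big(e^{\omega s/2}\,k!\,(4\omega/\sqrt j)^k\big)=O\big((2\omega e^\omega)^{s/2}\big)=O(2^{-s}),$$
because $2\omega e^\omega<1/4$.

In both cases, $(**)$ now puts the proposal within $8^{-s}$ of $x_b(\lambda_j)$.

**The tests.** The gradient at the proposal is $O(7.2^{-s})$, so (T1) holds. The values $F_j(\vartheta)$ and $F_{j-1}(\theta_{j-1})$ differ from $v_b(\lambda_j)$ and $v_b(\lambda_{j-1})$ by $O(\Lambda\,25^{-s})$. On the other hand,
$$v_b(\lambda_{j-1})-v_b(\lambda_j)\ge\lambda_{j-1}-\lambda_j=\Omega(0.9^s/s).$$
So (T2) holds. In case (a), (T3) holds by Lemma C.1(3). This completes the induction.

**The rates.** Every late stage extrapolates and uses at most $2(n+1)+2$ evaluations.

In case (a), Lemma C.1(3) gives error $O(0.9^j)$. The stated count follows from $0.9^{22}<0.1$.

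In case (b), $c\le F_1(a)\le f(a)+2\lambda_0$. Each branch satisfies one of two alternatives for all small $\lambda$. Either $\|x_b-a\|>\lambda^{-1/4}$, or $v_b'=O(\lambda^{-1/2})$ and so $v_b-c_b=O(\lambda^{1/2})$. By Lemma C.1, each late checkpoint has norm $\Omega(\lambda_j^{-1/4})$ or loss at most $c+O(\lambda_j^{1/2})$. It therefore suffices to take $s_j=O((1+p)\log(1/\varepsilon))+O(1)$, and $j=s_j^2$. ∎

## D. Missing details from Section 5

*Proof of Corollary 5.1.* We use a dimension count in the style of Sontag (2002). Fix a norm on the finite-dimensional space of polynomial maps that contains every $T_\theta$ and $g$. Let $S$ be the closure of
$$\{(T_\theta-g)/\|T_\theta-g\|:\ T_\theta\ne g\}.$$
This is a compact semialgebraic subset of the unit sphere, of dimension at most $n$.

Any nonempty semialgebraic set $S'\subseteq S$ is a finite union of connected analytic manifolds. Choose one polynomial in each. Almost surely, none of these vanishes at a fresh input $u$. The analytic map $P\mapsto P(u)$ is then not identically zero on any of the manifolds. So $\{P\in S':P(u)=0\}$ has smaller dimension than $S'$.

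After $n+1$ inputs, no element of $S$ vanishes at all of them. By compactness, there is a constant $C$ with
$$\|T_\theta-g\|^2\le Cf(\theta)\quad\text{for all }\theta .$$
The loss $f$ is a polynomial with infimum $0$. Theorem 4.2 and (2) complete the proof. ∎
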